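\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Learning the Coordinates of the Median Gradient:\\ Gaussian Rates without Moments and a Sharp Threshold at $n=d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

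\begin{document}
\maketitle

\begin{abstract}
Medians are a standard way to aggregate heavy-tailed gradients. In $\R^d$ there are many medians, and the wrong one can cost a power of the dimension. Here we determine when a good one can be learned from the $n$ samples at hand.

We first construct a median that, for every symmetric noise distribution and with no moment assumption, attains the accuracy of the hardest Gaussian fitting inside the quantiles of the noise. This rate is minimax optimal, and it holds once $n$ is proportional to $d$. Then we consider independent $\alpha$-stable noise, $1<\alpha<2$, mixed by an unknown invertible matrix of Frobenius norm at most $\sigma$. For every fixed $\gamma>0$, the minimax squared error has order $d^{2/\alpha-1}\sigma^2/n$ if $n\le(1-\gamma)d$, and order $\sigma^2/n$ if $n\ge(1+\gamma)d$. The second rate is attained in polynomial time when $n\gtrsim d\log^3d$. Finally, we obtain the oracle complexity of high-dimensional smooth nonconvex optimization under this noise when the mixing matrix depends on the state.
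\end{abstract}

\section{Introduction}

A stochastic gradient method for the problem $\min_{w\in\R^d}\ell(w)$ observes
\[
g=\nabla\ell(w)+\xi(w).
\]
If the noise $\xi(w)$ is symmetric and heavy-tailed, the average of $n$ such samples is a poor estimate of their center $\mu=\nabla\ell(w)$, and it is natural to take a median. Two choices are common.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \textbf{Geometric median.} It needs no coordinate system. Its error is governed by the typical size of $\|\xi\|$.
\item \textbf{Componentwise median.} It depends on a basis. Its error is governed by the typical sizes of the individual coordinates.
\end{enumerate}
For Gaussian noise, both notions of size reduce to the trace of the covariance. For heavy tails they can be far apart. A vector with $d$ independent $\alpha$-stable entries has typical entries of order one, but its squared norm has order $d^{2/\alpha}$. The componentwise median profits from this only if it is computed in the right basis.

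\paragraph{Median gradient methods.}
\citet{Schaipp} interpret vectorwise and componentwise clipping as online estimators of these two medians. They analyze \texttt{SGD} with the sample median (\texttt{SMGD}) under the noise $\xi(w)=\Sigma(w)\zeta$, where $\zeta$ has independent $\alpha$-stable entries. The proof in their Appendix~A.1 bounds the variance of the componentwise median by a multiple of
\begin{equation}\label{eq:old}
d^{2/\alpha-1}\,\|\Sigma\|_F^2/n .
\end{equation}
For the value $\alpha=1.1$ used in their experiments, the dimension factor is about $d^{0.82}$. They also observe that the better form of clipping depends on whether the noise coordinates are independent. The possible benefit of componentwise clipping was raised earlier by \citet{Zhang}. Other median-based methods for symmetric noise include those of \citet{Puchkin} and \citet{Vukovic}. In all of these methods the basis or the norm is fixed in advance.

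\paragraph{Location estimation.}
Given a finite covariance, \citet{LM} estimate the mean at the Gaussian rate. Without moments, Gaussian-type guarantees are known for elliptical distributions \citep{CGR,NST} and for symmetric product distributions in a known basis \citep{NST}. Those results also tolerate adversarial contamination, which we do not study. Data-dependent coordinates for medians go back to \citet{CC}, and \citet{NOP} study location in the independent component model. Both keep $d$ fixed while $n\to\infty$.

\paragraph{Motivation.}
We ask whether the factor in \eqref{eq:old} is a cost of heavy tails or a cost of not knowing the coordinates. More generally, we ask for the right replacement of the covariance when no moments exist, and for a single median that attains it.

\paragraph{Contributions.}
We first show that, among symmetric distributions with given bounds on their one-dimensional quantiles, Gaussians are the hardest up to constants. One estimator attains the corresponding rate without knowing the quantiles (Theorem~\ref{thm:general}). It requires no moments, density or independence of coordinates.

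For mixed stable noise, we prove that the factor in \eqref{eq:old} is unavoidable below $n=d$ and disappears above it (Theorem~\ref{thm:threshold}). Thus an arbitrarily small percentage of additional samples reduces the optimal error by a power of $d$. Up to logarithms in the required sample size, a semidefinite program achieves the same improvement (Theorem~\ref{thm:poly}).

Finally, we use these medians in \texttt{SMGD}. The leading term of the complexity becomes independent of the dimension (Corollary~\ref{cor:opt}). In high dimension, we prove that the resulting bound is optimal among all randomized algorithms (Theorem~\ref{thm:lower}).

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm or the operator norm, $\|\cdot\|_p$ for the $\ell_p$-norm, and $e_j$ for the standard basis vectors. Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, may change between occurrences. They depend only on the fixed parameters $\alpha,q,\gamma$. The median of an even number of reals is the midpoint of the two central values.

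\section{Preliminaries}

\subsection{Stable Noise}

Fix $\alpha\in(1,2)$ and let $\alpha'=\alpha/(\alpha-1)$. The vector $\zeta\in\R^d$ has independent entries distributed as a variable $\zeta_0$ with $\E e^{it\zeta_0}=e^{-|t|^\alpha}$. Hence $\ip{u,\zeta}$ has the law of $\|u\|_\alpha\zeta_0$. The variable $\zeta_0$ has a bounded density, and $\Prob(|\zeta_0|>t)\asymp t^{-\alpha}$ for $t\ge1$. It follows that
\begin{equation}\label{eq:size}
c\,d^{1/\alpha}\le\|\zeta\|_\infty\le\|\zeta\|\le C\,d^{1/\alpha}
\end{equation}
with a probability that can be made arbitrarily close to one, uniformly in $d$, by the choice of $c,C$. We write $\zeta_1,\zeta_2,\dots$ for independent copies of the vector $\zeta$.

\subsection{The Gaussians Inside a Distribution}

Let $\xi$ be any \emph{symmetric} random vector, meaning that $\xi$ and $-\xi$ have the same law.

\begin{definition}
Fix $q\in(0,1)$. The scale of $\xi$ in direction $v$ is
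\[
s(v)=\min\{t\ge0:\ \Prob(|\ip{v,\xi}|\le t)\ge q\}.
\]
Let $\mathcal S=\{S\succeq0:\ v^\top Sv\le s(v)^2\text{ for all }v\}$, and put
\[
\tau^2=\max_{S\in\mathcal S}\tr S,\qquad \nu^2=\max_{S\in\mathcal S}\|S\|.
\]
\end{definition}

Up to a factor depending on $q$, the set $\mathcal S$ consists of the covariances of the Gaussians whose scale is at most that of $\xi$ in every direction. The numbers $\tau$ and $\nu$ are always finite. They compare with the usual noise levels as follows.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\tau^2\le\sum_js(u_j)^2$ for \emph{every} orthonormal basis $(u_j)$.
\item $\tau^2\le r^2/(q'-q)$ whenever $\Prob(\|\xi\|\le r)\ge q'>q$.
\item If $\xi$ has a covariance, then $S\preceq\operatorname{Cov}(\xi)/(1-q)$ for all $S\in\mathcal S$.
\end{enumerate}
The first is immediate. The other two follow from Chebyshev's inequality, applied to the projections of $\xi\one_{\{\|\xi\|\le r\}}$ and of $\xi$.

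\section{A Median that Learns its Coordinates}\label{sec:median}

In this section $g_i=\mu+\xi_i$, $i=1,\dots,n$, are i.i.d.\ samples.

\subsection{Warmup: Known and Unknown Coordinates}

Let $\xi=\Sigma\zeta$ with $\Sigma$ invertible. If $\Sigma$ is known, we can minimize $\sum_i\|\Sigma^{-1}(x-g_i)\|_1$ over $x$. This computes $d$ independent scalar medians, and for odd $n\ge3$ its mean squared error is $O(\|\Sigma\|_F^2/n)$.

Now let $\Sigma$ be an orthogonal matrix with entries $O(d^{-1/2})$, so that this benchmark is $d/n$. Every coordinate of $\xi$ has scale of order $d^{1/\alpha-1/2}$. The componentwise median therefore has squared error of order $d^{2/\alpha}/n$. The geometric median does no better. By its central limit theorem \citep{Chaudhuri}, its asymptotic covariance has trace $((1-1/d)\,\E\|\zeta\|^{-1})^{-2}$, which is at least $cd^{2/\alpha}$ by Lemma~\ref{lem:neg}. Both medians keep the factor in \eqref{eq:old} as $n\to\infty$.

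\subsection{The Frame Median}

We use the first $m$ samples to look for directions with little noise. For an integer $h\le m$, let
\[
\hat s(v)=\text{half the length of the shortest interval containing $h$ of }\ip{v,g_1},\dots,\ip{v,g_m}.
\]
With $J=d^2+1$, we solve the following design problem to within a factor of two:\footnote{This is possible even if the infimum is zero. The function $\hat s$ is a minimum of finitely many polyhedral seminorms. If their kernels span $\R^d$, the value zero is attained. Otherwise some nonzero linear form is dominated by $\hat s$, and the infimum is positive.}
\begin{equation}\label{eq:design}
\inf\Big\{\sum_{j=1}^J\hat s(v_j)^2:\ \sum_{j=1}^Jv_jv_j^\top\succeq I\Big\}.
\end{equation}
Next we take $N$ fresh pairs $(g,g')$ of samples. In the spirit of \citet{HL}, let $\med(v)$ be the median of the $N$ numbers $\ip{v,g+g'}/2$. The \emph{frame median} is
\begin{equation}\label{eq:frame}
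\argmin_{x\in\R^d}\ \sum_j\big(\ip{v_j,x}-\med(v_j)\big)^2 .
\end{equation}
For constant confidence this is the whole estimator. For confidence $1-\delta$, we compute \eqref{eq:frame} on about $\log(1/\delta)$ blocks, and select a point in the affine hull of the results by a last round of scalar medians.

\begin{theorem}\label{thm:general}
Fix $q\in(0,1)$ and $\gamma>0$. Let $0<\delta\le1/4$, $qn\ge(1+\gamma)d$ and $n\ge C\log(2d)\log(1/\delta)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item There is an estimator $\hat\mu$ such that, for every $\mu$ and every symmetric noise distribution, with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\|\hat\mu-\mu\|\le C\,\frac{\tau+\nu\sqrt{\log(1/\delta)}}{\sqrt n}.
\end{equation}
\item Let $s$ be the scale function of any symmetric distribution. For every estimator there are a center and a Gaussian noise with scales at most $s$ such that the error is at least $c(\tau+\nu\sqrt{\log(1/\delta)})/\sqrt n$ with probability greater than $\delta$.
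\end{enumerate}
\end{theorem}

By the comparisons in the previous section, $\tau$ is bounded both by the componentwise noise level in the best orthonormal basis and by a multiple of the typical norm of the noise. Taking $q$ close to one brings the required sample size arbitrarily close to $d$. We show next that it cannot be brought below $d$.

\subsection{A Sharp Threshold at $n=d$}

Let $\mathcal R(n,d)$ be the infimum of all $r^2$ for which some estimator satisfies $\Prob(\|\hat\mu-\mu\|>r)\le1/4$ for every $\mu$ and every noise $\Sigma\zeta$ with $\Sigma$ invertible and $\|\Sigma\|_F\le\sigma$.

\begin{theorem}\label{thm:threshold}
Fix $\alpha\in(1,2)$ and $\gamma\in(0,1)$. For $n\ge3$,
\[
\mathcal R(n,d)\asymp
\begin{cases}
d^{2/\alpha-1}\,\sigma^2/n&\text{if }n\le(1-\gamma)d,\\
\sigma^2/n&\text{if }n\ge(1+\gamma)d.
\end{cases}
\]
The estimators do not need to know $\sigma$. The lower bounds already hold for multiples of orthogonal matrices.
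\end{theorem}

The upper bound does not depend on the condition number of $\Sigma$. Invertibility is needed: the matrix $\sigma d^{-1/2}e_1\one^\top$ produces scalar noise of scale $\sigma d^{1/\alpha-1/2}$, for which \eqref{eq:old} is optimal at every $n$.

The lower bound also has a consequence for unmixed noise. The error of a rotation and translation equivariant estimator has the same size for all orthogonal $\Sigma$. So if $\Sigma=I$ and $n\le(1-\gamma)d$, \emph{every} such estimator loses a factor of order $d^{2/\alpha-1}$ against the componentwise median.

\section{Learning the Coordinates in Polynomial Time}\label{sec:poly}

Problem \eqref{eq:design} is not convex. For stable noise we can replace it by a convex problem. By \eqref{eq:size}, a typical noise vector has constant correlation with one of the hidden axes, so the samples themselves can be used to linearize the constraint in \eqref{eq:design}. We work with differences $Y=g-g'$ of disjoint pairs of samples. Put $b=\lceil Cd\log(2d)\rceil$.

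\begin{enumerate}[label=\arabic*.,itemsep=0pt]
\item From $O(\log^2(2d))$ blocks of $b$ differences, compute $W=\sum_k\big(\sum_{i\in\text{block }k}Y_iY_i^\top\big)^{-1}$.
\item From $b$ new differences, compute $x_i=Y_i/(Y_i^\top WY_i)^{1/2}$. Define $\|v\|_x=\frac1b\sum_i|\ip{v,x_i}|$.
\item Solve, to within a factor of two, the semidefinite program
\begin{equation}\label{eq:sdp}
\min_{v_1,\dots,v_b}\ \sum_i\|v_i\|_x^2\quad\text{subject to}\quad\tfrac12\sum_i\big(v_ix_i^\top W+Wx_iv_i^\top\big)\succeq W.
\end{equation}
\item Return the frame median \eqref{eq:frame} for $v_1,\dots,v_b$, computed on the remaining samples.
\end{enumerate}
We run these steps in the affine coordinates in which the first $d+1$ samples are $0,e_1,\dots,e_d$. The estimator is then affine equivariant, whichever approximate solution the solver returns. Running time is counted in arithmetic operations on real numbers.

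\begin{theorem}\label{thm:poly}
Let $n\ge Cd\log^3(2d)$. The estimator above can be computed in time polynomial in $n$ and $d$. For every $\mu$ and every noise $\Sigma\zeta$ with $\Sigma$ invertible, it satisfies $\|\hat\mu-\mu\|^2\le C\|\Sigma\|_F^2/n$ with probability at least $3/4$.
\end{theorem}

\paragraph{Connection to independent component analysis.}
Minimizing an empirical $\ell_1$-norm under a linear constraint taken from the data is the idea behind the dictionary learning method of \citet{SWW}. \citet{AGNR} recover the mixing matrix of heavy-tailed sources from polynomially many samples. We do not need to recover $\Sigma$. Program \eqref{eq:sdp} only asks for low-noise directions that together control every direction.

\section{Complexity of Median Gradient Methods}\label{sec:opt}

We return to optimization. Let $\ell$ be $L$-smooth with $\ell(w_0)-\inf\ell\le\Delta$. We use the noise model of \citet{Schaipp}, with invertibility added.

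\begin{assumption}\label{ass:stable}
A call at $w$ returns $\nabla\ell(w)+\Sigma(w)\zeta$ with a fresh $\zeta$. The unknown matrix $\Sigma(w)$ is invertible, and $\|\Sigma(w)\|_F^2\le c_1+c_2\|\nabla\ell(w)\|^2$.
\end{assumption}

We consider \texttt{SMGD} with normalized steps,
\begin{equation}\label{eq:smgd}
w_{t+1}=w_t-\eta\,\hat\mu_t/\|\hat\mu_t\|,
\end{equation}
where $\hat\mu_t$ is a median of $n$ calls at $w_t$, and $0/0=0$.

\begin{corollary}\label{cor:opt}
Let $B=c_1/\eps^2+c_2$, $\eta=\eps/(4L)$ and $T=\lceil32L\Delta/\eps^2\rceil$. Method \eqref{eq:smgd} satisfies $\frac1T\sum_{t<T}\E\|\nabla\ell(w_t)\|\le\eps$ in each of the following cases.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Assumption~\ref{ass:stable} holds, and we use Theorem~\ref{thm:threshold} or \eqref{eq:old} with $n=O(1+\min\{d^{2/\alpha-1}B,\ d+B\})$.
\item Assumption~\ref{ass:stable} holds, and we use Theorem~\ref{thm:poly} with $n=O(d\log^3(2d)+B)$.
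\item The noise at each $w$ is symmetric with $\tau(w)^2\le c_1+c_2\|\nabla\ell(w)\|^2$, and we use Theorem~\ref{thm:general} with $n=O(d+B)$.
\end{enumerate}
\end{corollary}

With $c_1=\sigma^2$ and $\eps\to0$, the total number of calls is $O(L\Delta\sigma^2/\eps^4)$, with a constant independent of $d$. One might hope to reduce the remaining cost of the dimension by learning the coordinates across iterations. The next theorem shows that this is impossible in the worst case.

\begin{theorem}\label{thm:lower}
Let $\sigma\ge\eps$, $L\Delta\ge C\eps^2$ and $d\ge C(L\Delta/\eps^2)\log(2d)$. Consider any randomized algorithm that makes at most
\[
c\,\frac{L\Delta}{\eps^2}\,\min\Big\{d^{2/\alpha-1}\frac{\sigma^2}{\eps^2},\ d\Big\}
\]
calls. There are an $L$-smooth function $\ell$ with $\ell(0)-\inf\ell\le\Delta$ and an oracle satisfying Assumption~\ref{ass:stable} with $c_1=\sigma^2$ and $c_2=0$, such that the output $\hat w$ has $\E\|\nabla\ell(\hat w)\|>\eps$.
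\end{theorem}

If in addition $d\ge\sigma^2/\eps^2$, this matches Corollary~\ref{cor:opt}(i) up to a constant. All proofs are in the appendix.

\section{Conclusion}

Once there are enough samples to learn the coordinates, estimating the center of a symmetric distribution is no harder than for the Gaussians inside it. For mixed stable noise the transition occurs at $n=d$, and it determines the complexity of median gradient methods in high dimension.

Our estimator for general symmetric noise is not known to be computable in polynomial time. Even for stable noise, we do not know whether an efficient method can reach the exact threshold. We also leave open the behavior of the error inside the window $n=(1+o(1))d$.

\begin{thebibliography}{99}\small
\bibitem[Alon and Yuster(1995)]{AY} N.~Alon and R.~Yuster. The 123 theorem and its extensions. \emph{J. Combin. Theory Ser. A}, 1995.
\bibitem[Anderson et~al.(2015)]{AGNR} J.~Anderson, N.~Goyal, A.~Nandi, and L.~Rademacher. Heavy-tailed independent component analysis. \emph{FOCS}, 2015.
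\bibitem[Arjevani et~al.(2023)]{Arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem[Bordenave et~al.(2011)]{BCC} C.~Bordenave, P.~Caputo, and D.~Chafa\"i. Spectrum of non-Hermitian heavy tailed random matrices. \emph{Comm. Math. Phys.}, 2011.
\bibitem[Carmon et~al.(2020)]{Carmon} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem[Chakraborty and Chaudhuri(1996)]{CC} B.~Chakraborty and P.~Chaudhuri. On a transformation and re-transformation technique for constructing an affine equivariant multivariate median. \emph{Proc. Amer. Math. Soc.}, 1996.
\bibitem[Chaudhuri(1992)]{Chaudhuri} P.~Chaudhuri. Multivariate location estimation using extension of R-estimates through U-statistics type approach. \emph{Ann. Statist.}, 1992.
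\bibitem[Chen et~al.(2018)]{CGR} M.~Chen, C.~Gao, and Z.~Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.}, 2018.
\bibitem[Hodges and Lehmann(1963)]{HL} J.~L. Hodges and E.~L. Lehmann. Estimates of location based on rank tests. \emph{Ann. Math. Statist.}, 1963.
\bibitem[Lugosi and Mendelson(2019)]{LM} G.~Lugosi and S.~Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.}, 2019.
\bibitem[Nordhausen et~al.(2009)]{NOP} K.~Nordhausen, H.~Oja, and D.~Paindaveine. Signed-rank tests for location in the symmetric independent component model. \emph{J. Multivariate Anal.}, 2009.
\bibitem[Novikov et~al.(2023)]{NST} G.~Novikov, D.~Steurer, and S.~Tiegel. Robust mean estimation without moments for symmetric distributions. \emph{NeurIPS}, 2023.
\bibitem[Puchkin et~al.(2024)]{Puchkin} N.~Puchkin, E.~Gorbunov, N.~Kutuzov, and A.~Gasnikov. Breaking the heavy-tailed noise barrier in stochastic optimization problems. \emph{AISTATS}, 2024.
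\bibitem[Schaipp et~al.(2025)]{Schaipp} F.~Schaipp, G.~Garrigos, U.~\c{S}im\c{s}ekli, and R.~M. Gower. Tracking the median of gradients with a stochastic proximal point method. \emph{TMLR}, 2025. arXiv:2402.12828.
\bibitem[Spielman et~al.(2012)]{SWW} D.~Spielman, H.~Wang, and J.~Wright. Exact recovery of sparsely-used dictionaries. \emph{COLT}, 2012.
\bibitem[Tropp(2012)]{Tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem[Vapnik and Chervonenkis(1971)]{VC} V.~Vapnik and A.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 1971.
\bibitem[Vukovic and Jakovetic(2026)]{Vukovic} M.~Vukovic and D.~Jakovetic. Robust stochastic first order methods in heavy-tailed noise via medoid mini-batch gradient sampling. arXiv:2605.07634, 2026.
\bibitem[Zhang et~al.(2020)]{Zhang} J.~Zhang, S.~P. Karimireddy, A.~Veit, S.~Kim, S.~Reddi, S.~Kumar, and S.~Sra. Why are adaptive methods good for attention models? \emph{NeurIPS}, 2020.
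\bibitem[Zhou(2026)]{Zhou} Q.~Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.
\end{thebibliography}

\appendix

\section{Missing Proofs for Section~\ref{sec:median}}

\subsection{Slabs, Scalar Medians and Affine Hulls}

The first lemma uses the double sampling argument of \citet{VC}. A large second sample gives the sharp coefficient of $d$.

\begin{lemma}\label{lem:slab}
For every $\beta>0$ there is $\kappa>0$ with the following property. Let $g_1,\dots,g_m$ be i.i.d.\ in $\R^d$, and let $d+1+\beta m\le h\le m$. With probability at least $1-2e^{-m}$, every slab $\{x:|\ip{v,x}-a|\le r\}$ with $r>0$ that contains at least $h$ of the samples has probability greater than $\kappa$.
\end{lemma}

\begin{proof}
By scaling, take $r=1$. Let $1/\kappa\ge3$ be an integer, and extend the sample to $m'=m/\kappa$ points. Suppose a slab of probability at most $\kappa$ contains $h$ of the first $m$ points. By Markov's inequality, with conditional probability at least $1/2$ it contains at most $3m$ of all the points.

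Now condition on the $m'$ points and order them at random. Put $D=d+1$. The subset cut out by a slab is determined by the face containing $(v,a)$ in an arrangement of $2m'$ hyperplanes in $\R^D$. The number of faces is at most
\[
\sum_{i\le D}2^i\binom{2m'}i\le(4em'/D)^D\le e^{4m}\kappa^{-D}.
\]
A fixed subset of size at most $3m$ occupies at least $h$ of the first $m$ positions with probability at most $\binom mh(3\kappa)^h\le6^m\kappa^h$. The failure probability is therefore at most $2(6e^4\kappa^\beta)^m$. Take $\kappa$ small.
\end{proof}

The pigeonhole step in the next proof is of the kind studied by \citet{AY}.

\begin{lemma}\label{lem:med}
Let the noise be symmetric, and suppose that $\Prob(|\ip{v,g}-a|\le r)\ge\kappa$ for some $a$ and some $r>0$. Let $z=\med(v)-\ip{v,\mu}$, computed from $N$ pairs. Then
\[
\Prob(|z|>tr)\le2\exp(-\kappa^4Nt^2/8)\qquad(0<t\le1).
\]
In particular $\Prob(|z|>r)\le2e^{-cN}$, and $z\one_{\{|z|\le r\}}$ has sub-Gaussian norm at most $Cr/\sqrt N$, where $c,C$ depend on $\kappa$.
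\end{lemma}

\begin{proof}
Cut $[a-r,a+r]$ into $\lceil1/t\rceil\le2/t$ intervals of length at most $2tr$. By Cauchy--Schwarz, $\ip{v,g}$ and $\ip{v,g'}$ fall in the same interval with probability at least $\kappa^2t/2$. Since $\xi-\xi'$ and $\xi+\xi'$ have the same law, the symmetric variable $\ip{v,\xi+\xi'}/2$ lies in $[-tr,tr]$ with at least this probability. It exceeds $tr$ with probability at most $1/2-\kappa^2t/4$. Apply Hoeffding's inequality on each side.
\end{proof}

On the event of Lemma~\ref{lem:slab}, Lemma~\ref{lem:med} applies to every $v$ and every $r>\hat s(v)$. By letting $r$ decrease, its conclusions hold with $r=\hat s(v)$, even if this is zero.

\begin{lemma}\label{lem:hull}
Let $f_1,\dots,f_k$ be i.i.d.\ symmetric vectors with $\Prob(\|f_i\|\le r)\ge3/4$. With probability at least $1-3e^{-ck}$, their affine hull contains a point of norm at most $4r/\sqrt k$.
\end{lemma}

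\begin{proof}
Replace $f_i$ by $\epsilon_if_i$ with independent random signs, and condition on the $f_i$. Except with probability $e^{-k/8}$, there are $k'\ge k/2$ vectors of norm at most $r$. Keep only these. Their Gram matrix has trace at most $k'r^2$, so its spectral projector $\Pi$ onto the eigenvalues at most $2r^2$ has rank at least $k'/2$. By the Hanson--Wright inequality, $\|\Pi\epsilon\|^2\ge k'/4$ except with probability $2e^{-ck}$. The weights $\omega_i=\epsilon_i(\Pi\epsilon)_i/\|\Pi\epsilon\|^2$ sum to one, and
\[
\Big\|\sum_i\omega_i\epsilon_if_i\Big\|^2\le\frac{2r^2}{\|\Pi\epsilon\|^2}\le\frac{16r^2}k.\qedhere
\]
\end{proof}

\subsection{General Symmetric Noise: Proof of Theorem~\ref{thm:general}}

Set $m=\lfloor(1-\beta)n\rfloor$ and $h=\lceil(q-\beta)m\rceil$. For $\beta=\beta(q,\gamma)$ small and $n$ large, we have $h\ge d+1+\beta m$, so Lemma~\ref{lem:slab} applies. For each fixed $v$, Hoeffding's inequality gives
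\begin{equation}\label{eq:fixed}
\Prob(\hat s(v)>s(v))\le e^{-2\beta^2m}.
\end{equation}
Split the other samples into two groups of $N=\lfloor\beta n/4\rfloor$ pairs. Let $k=\lceil C\log(1/\delta)\rceil$. By the assumption on $n$, we may suppose that $N/k$ exceeds any prescribed constant times $\log(2d)$.

\textbf{Step 1: a good frame exists.}
Let $\tau'>\tau$ and $\mathcal C=\operatorname{conv}\{vv^\top:s(v)\le1\}$. Suppose that $\tau'^2\mathcal C$ misses the open convex set $\{A:A\succ I\}$. Separation gives a nonzero $S\succeq0$ with $\tau'^2v^\top Sv\le\tr S$ whenever $s(v)\le1$. Normalize it so that $\tr S=\tau'^2$. By homogeneity $S\in\mathcal S$, contradicting the definition of $\tau$.

By Carath\'eodory's theorem, there are therefore $J$ deterministic vectors with $\sum_jv_jv_j^\top\succeq I$ and $\sum_js(v_j)^2\le\tau'^2$. Apply \eqref{eq:fixed} to them and let $\tau'\downarrow\tau$. Except with probability $Je^{-2\beta^2m}$, the frame chosen in \eqref{eq:design} satisfies
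\begin{equation}\label{eq:cost}
\textstyle\sum_j\hat s(v_j)^2\le2\tau^2.
\end{equation}

\textbf{Step 2: every direction has a good decomposition.}
Define the seminorm
\[
s_*(x)=\inf\Big\{\sum_is(v_i):\ \sum_iv_i=x\Big\},
\]
and define $\hat s_*$ in the same way from $\hat s$. By Carath\'eodory's theorem, $d+1$ terms suffice. The infimum defining $\hat s_*$ is attained, since it is a linear program.

For a unit vector $x$, Hahn--Banach gives $y$ with $\ip{y,x}=s_*(x)$ and $|\ip{y,\cdot}|\le s$. Then $yy^\top\in\mathcal S$, so $s_*(x)\le\|y\|\le\nu$. By \eqref{eq:fixed}, $\Prob(\hat s_*(x)>\nu)\le(d+1)e^{-2\beta^2m}$.

Split the coordinates into at most $p=\lceil2/\beta^2\rceil$ blocks of size at most $\lceil d/p\rceil$, and fix a $1/2$-net of the unit sphere of each block. These nets have at most $5p\,e^{\beta^2m}$ points in total. If $\hat s_*\le\nu$ on all of them, then $\hat s_*\le2\nu\|\cdot\|$ on each block. Thus, except with probability $5p(d+1)e^{-\beta^2m}$,
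\begin{equation}\label{eq:decomp}
\hat s_*(x)\le2\sqrt p\,\nu\|x\|\qquad\text{for all }x.
\end{equation}
The event of Lemma~\ref{lem:slab} and the bounds \eqref{eq:cost} and \eqref{eq:decomp} hold together with probability at least $1-\delta/3$. We condition on $m$ samples for which they hold.

\textbf{Step 3: an affine space close to $\mu$.}
Divide the first group of pairs into $k$ blocks of size $N_0=\lfloor N/k\rfloor$, and compute \eqref{eq:frame} on each block. Let $z_j$ be the error of $\med(v_j)$ in one block. Since $\sum_jv_jv_j^\top\succeq I$, the frame median has squared error at most $\sum_jz_j^2$. By Lemma~\ref{lem:med}, \eqref{eq:cost} and Markov's inequality, this is at most $C\tau^2/N_0$ with probability at least $0.9-2Je^{-cN_0}\ge3/4$.

The $k$ errors are i.i.d. They are symmetric, because they are odd functions of the noise. Let $H$ be the affine hull of the $k$ estimates, and let $\mu_H$ be the projection of $\mu$ onto $H$. Lemma~\ref{lem:hull} gives $\|\mu_H-\mu\|\le C\tau/\sqrt N$ with probability at least $1-\delta/3$.

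\textbf{Step 4: selecting a point.}
If $H$ is a point, return it. Otherwise let $\mathcal N$ be a $1/2$-net of the unit vectors parallel to $H$, with $|\mathcal N|\le5^k$. For $x\in\mathcal N$, take an optimal decomposition $x=\sum_iv_i$ for $\hat s_*(x)$. Put $\tilde m(x)=\sum_i\med(v_i)$, using the second group of pairs. Lemma~\ref{lem:med}, the triangle inequality for the sub-Gaussian norm and \eqref{eq:decomp} give
\[
\max_{x\in\mathcal N}|\tilde m(x)-\ip{x,\mu}|\le\rho:=C\nu\sqrt{k/N},
\]
except with probability $2(d+1)5^ke^{-cN}+e^{-k}\le\delta/3$. Return a minimizer $\hat\mu\in H$ of $\max_{x\in\mathcal N}|\tilde m(x)-\ip{x,\hat\mu}|$. Since $\ip{x,\mu}=\ip{x,\mu_H}$ on $\mathcal N$, we get $\|\hat\mu-\mu_H\|\le4\rho$. This proves (i).

\textbf{Proof of (ii).}
Let $z_q$ be the $q$-quantile of the absolute value of a standard normal variable. For $S\in\mathcal S$, the centered Gaussian with covariance $S/z_q^2$ has scales at most $s$. In a Gaussian location model, the sample mean is minimax for the probability of an error of at least $r$, by Anderson's inequality. Its error is at least $c\sqrt{\tr S/n}$ with probability greater than $1/4$, and at least $c\sqrt{\|S\|\log(1/\delta)/n}$ with probability greater than $\delta$. Choose $S$ attaining $\tau$ or $\nu$, whichever gives the larger bound. \qed

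\subsection{Two Facts about Stable Noise}

A closely related negative moment estimate appears in \citet{BCC}.

\begin{lemma}\label{lem:neg}
If $P$ is an orthogonal projector of rank $k\ge3$, then $\E\|P\zeta\|^{-2}\le Ck^{-2/\alpha}$.
\end{lemma}

\begin{proof}
Let $Z$ be an independent standard Gaussian vector. Then
\[
\E e^{-t\|P\zeta\|^2/2}=\E e^{i\sqrt t\ip{PZ,\zeta}}=\E e^{-t^{\alpha/2}\|PZ\|_\alpha^\alpha}.
\]
Integrating over $t>0$ gives $\E\|P\zeta\|^{-2}=C\,\E\|PZ\|_\alpha^{-2}$. By H\"older's inequality, $\|PZ\|^2\le\|PZ\|_\alpha\|PZ\|_{\alpha'}$. The length and the direction of $PZ$ are independent, so
\[
\E\|PZ\|_\alpha^{-2}\le\E\frac{\|PZ\|_{\alpha'}^2}{\|PZ\|^4}=\frac{\E\|PZ\|_{\alpha'}^2}{k(k-2)}.
\]
Finally, $\alpha'>2$ and $\E\|PZ\|_{\alpha'}^{\alpha'}=C\sum_jP_{jj}^{\alpha'/2}\le Ck$. The right side is thus at most $Ck^{2/\alpha'-2}=Ck^{-2/\alpha}$.
\end{proof}

\begin{lemma}\label{lem:equi}
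Suppose an affine equivariant estimator has squared error at most $Cd/n$ with probability $0.9$ when $\mu=0$ and $\Sigma=I$. For every $\mu$ and every invertible $\Sigma$, its squared error is at most $10C\|\Sigma\|_F^2/n$ with probability $0.8$.
\end{lemma}

\begin{proof}
The error is $\Sigma f$, where $f$ is the estimator applied to $\zeta_1,\dots,\zeta_n$. By equivariance, the law of $f$ is invariant under signed permutations. Hence $\E[\|\Sigma f\|^2\mid\|f\|]=\|\Sigma\|_F^2\|f\|^2/d$. Apply Markov's inequality.
\end{proof}

We also need two identities. Let $w$ be a unit vector, and let $p_1,\dots,p_n\perp w$ have an invertible Gram matrix $G$. Then $(G^{-1})_{tt}$ is the inverse squared distance from $p_t$ to the span of the other $p_i$. Moreover, if $\Pi$ projects onto the span of the vectors $b_tw+p_t$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
\|\Pi w\|^2=\frac{b^\top G^{-1}b}{1+b^\top G^{-1}b}.
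\end{equation}

\subsection{The Threshold: Proof of Theorem~\ref{thm:threshold}}

\textbf{Upper bound below the threshold.}
For odd $n\ge3$, the componentwise median has mean squared error at most a constant times \eqref{eq:old} \citep[Appendix~A.1]{Schaipp}. For even $n$, discard one sample. This also proves the second upper bound when $d$ is bounded, so we now assume that $d$ is large.

\textbf{Upper bound above the threshold.}
Take $m=\lfloor(1-\beta)n\rfloor$ and $h=\lceil(1-\beta)m\rceil$, with $\beta$ so small that $h\ge d+1+\beta m$. We claim that, with probability $0.95$,
\begin{equation}\label{eq:equiv}
c_0\|\Sigma^\top v\|_\alpha\le\hat s(v)\le C_0\|\Sigma^\top v\|_\alpha\qquad\text{for all }v.
\end{equation}
It suffices to treat $\mu=0$ and $\Sigma=I$. A slab of half-width $r$ in direction $v$ has probability at most $Cr/\|v\|_\alpha$, so the left inequality follows from Lemma~\ref{lem:slab}.

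For the right inequality, obtain $\bar\zeta_i$ from $\zeta_i$ by setting to zero all entries of magnitude above $\Lambda=t_0d^{1/\alpha}$, where $t_0\ge1$. Then $\Prob(\bar\zeta_i\ne\zeta_i)\le Ct_0^{-\alpha}$. By symmetry of the entries, $\E|\ip{v,\bar\zeta_i}|\le\E|\ip{v,\zeta_i}|\le C\|v\|_\alpha$. By Bernstein's inequality and $m\ge d$, each coordinate of $\sum_{i\le m}\bar\zeta_i$ has $L^{\alpha'}$-norm at most
\[
C\big(\sqrt{m\Lambda^{2-\alpha}}+\Lambda\big)\le Ct_0d^{1/\alpha}\sqrt{m/d}.
\]
Symmetrization and contraction now give
\[
\E\sup_{\|v\|_\alpha\le1}\frac1m\sum_i|\ip{v,\bar\zeta_i}|\le C+\frac Cm\,\E\Big\|\sum_i\bar\zeta_i\Big\|_{\alpha'}\le C+Ct_0\sqrt{d/m}\le Ct_0.
\]
Consider the supremum, over $\|v\|_\alpha\le1$, of the fraction of samples with $|\ip{v,\zeta_i}|>C_0$. Its expectation is at most $Ct_0^{-\alpha}+Ct_0/C_0$. Choose $t_0$ and then $C_0$ to make this at most $\beta/100$. Markov's inequality proves the claim.

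Choose an invertible $\hat\Sigma$ that satisfies \eqref{eq:equiv} in place of $\Sigma$, or any invertible matrix if there is none. Make this choice in the affine coordinates given by the first $d+1$ samples. Let $v_j=\hat\Sigma^{-\top}e_j$, and return $\hat\mu=\hat\Sigma\,(\med(v_j))_{j\le d}$, using the remaining $N\asymp n$ pairs. This estimator is affine equivariant, so we again take $\mu=0$ and $\Sigma=I$.

Put $z=(\med(v_j))_j$. On the event \eqref{eq:equiv} we have $\hat s(v_j)\le C_0$ and $\|v_j\|_\alpha\le C$. Lemma~\ref{lem:med} and Markov's inequality then give $\|z\|_{\alpha'}\le Cd^{1/\alpha'}/\sqrt n$ with probability $0.95$. Also $\|\hat\Sigma^\top v\|_\alpha\le C\|v\|_\alpha$ for all $v$, so by duality $\|\hat\Sigma z\|_{\alpha'}\le C\|z\|_{\alpha'}$. Therefore
\[
\|\hat\mu\|\le d^{1/2-1/\alpha'}\|\hat\Sigma z\|_{\alpha'}\le C\sqrt{d/n},
\]
and Lemma~\ref{lem:equi} applies.

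\textbf{Lower bound $\sigma^2/n$.}
By scaling, take $\sigma^2=d$ in both lower bounds. Let $\Sigma=I$, and give $\mu$ a standard Gaussian prior. Each noise entry is conditionally Gaussian given an independent variance $\Theta_{ij}$, which is positive $\alpha/2$-stable and has $\E\Theta_{ij}^{-1}<\infty$. Reveal these variances. The posterior coordinates are independent Gaussians with precisions $1+\sum_i\Theta_{ij}^{-1}$. With probability $0.9$, at least half of the precisions are at most $Cn$. On this event, Anderson's inequality shows that every ball of squared radius $cd/n$ has posterior probability at most $0.1$.

\textbf{Lower bound below the threshold.}
We may assume $d-n\ge3$, since otherwise $d$ is bounded. Let $\Sigma=O$ be a uniformly random orthogonal matrix, and let $\mu=ru$ for an independent uniform unit vector $u$. The joint law of $\mu$ and the samples is rotation invariant. Hence the posterior of $\mu$ is invariant under reflection in the span $V$ of the samples. A point $\mu$ and its reflection are $2\dist(\mu,V)$ apart. So, given the samples and this distance, any estimator has error at least $\dist(\mu,V)$ with probability at least $1/2$.

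Put $w=O^\top u$ and $b_t=r+\ip{w,\zeta_t}$. Let $G$ be the Gram matrix of the projections of the $\zeta_t$ onto $w^\perp$. By \eqref{eq:sm},
\[
\dist(\mu,V)^2=\frac{r^2}{1+b^\top G^{-1}b}\ \longrightarrow\ \frac1{\one^\top G^{-1}\one}\qquad(r\to\infty).
\]
Lemma~\ref{lem:neg} gives $\E(G^{-1})_{tt}\le C(d-n)^{-2/\alpha}$. The off-diagonal entries of $G^{-1}$ have mean zero, as one sees by changing the sign of one $\zeta_t$. Thus $\E\,\one^\top G^{-1}\one\le Cn(d-n)^{-2/\alpha}$. For large $r$, we get $\dist(\mu,V)^2\ge c(d-n)^{2/\alpha}/n$ with probability $0.8$. Every estimator has at least this squared error with probability $0.4>1/4$. \qed

\section{Missing Proofs for Section~\ref{sec:poly}}

We use two inequalities of \citet{Tropp} for independent $d\times d$ matrices with $\|A_i\|\le R$.
\begin{itemize}[itemsep=0pt]
\item \emph{Chernoff.} If $A_i\succeq0$ and $\sum_i\E A_i=\omega I$, then $\frac\omega2I\preceq\sum_iA_i\preceq2\omega I$ except with probability $2de^{-\omega/(8R)}$.
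\item \emph{Bernstein.} If $\E A_i=0$, and both $\sum_i\E A_iA_i^\top$ and $\sum_i\E A_i^\top A_i$ have norm at most $v$, then $\Prob(\|\sum_iA_i\|\ge t)\le2d\exp(-t^2/(2v+2Rt/3))$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
By Lemma~\ref{lem:equi}, we may take $\mu=0$ and $\Sigma=I$. Problem \eqref{eq:sdp} is equivariant, and our bounds will hold for each of its feasible solutions with at most twice the optimal value. A common factor in the differences does not affect the estimator, so we take $Y_i=\zeta_i$. Write $\theta_i=\zeta_i/\|\zeta_i\|$. A random matrix whose law is invariant under conjugation by signed permutations has a mean proportional to $I$. We use this fact repeatedly. Constants are chosen so that the failure probabilities below sum to at most $0.1$.

\textbf{Step 1: whitening.}
Let $S_k=\sum_{i\in\text{block }k}\zeta_i\zeta_i^\top$. Apply the Chernoff inequality to $\theta_i\theta_i^\top\one_{\{\|\zeta_i\|\ge cd^{1/\alpha}\}}$. By \eqref{eq:size}, the event $\mathcal E_k=\{S_k\succeq c\,b\,d^{2/\alpha-1}I\}$ fails with probability at most $2de^{-cb/d}$.

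Write $\E[S_k^{-1}\one_{\mathcal E_k}]=\omega I$. We have $(S_k^{-1})_{11}\ge1/(S_k)_{11}$, and $(S_k)_{11}\le Cb^{2/\alpha}$ with probability $0.9$. So $\omega\ge cb^{-2/\alpha}$, and
\[
\|S_k^{-1}\one_{\mathcal E_k}\|/\omega\le C(b/d)^{2/\alpha-1}\le Cb/d.
\]
Take $\lceil C(b/d)\log(2d)\rceil$ blocks. With high probability all $\mathcal E_k$ hold and, by a second application of the Chernoff inequality, $W$ is within a factor of two of a multiple of $I$. Rescaling $W$ only rescales the solutions of \eqref{eq:sdp}, which does not change \eqref{eq:frame}. We may thus assume $\frac12I\preceq W\preceq2I$. Then $x_i=\|x_i\|\theta_i$ with $\frac12\le\|x_i\|^2\le2$.

\textbf{Step 2: the empirical norm.}
We claim that
\begin{equation}\label{eq:emp}
\|v\|_x\ge cd^{-1/\alpha}\|v\|_\alpha\ \text{ for all }v,\qquad \|e_j\|_x\le Cd^{-1/\alpha}\ \text{ for all }j.
\end{equation}
By Lemma~\ref{lem:slab}, for every $v$ at least half of the $b$ samples have $|\ip{v,\zeta_i}|\ge c\|v\|_\alpha$. By \eqref{eq:size}, at least three quarters have $\|\zeta_i\|\le Cd^{1/\alpha}$. This gives the first bound.

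For the second, Lemma~\ref{lem:neg}, applied to the coordinates other than $j$, gives $\E|\ip{e_j,\theta_i}|\le Cd^{-1/\alpha}$; for $d\le3$ this is trivial. These variables lie in $[0,1]$, and $bd^{-1/\alpha}\ge C\log(2d)$. The scalar Chernoff bound and a union bound over $j$ complete the claim.

\textbf{Step 3: a feasible point of small cost.}
Let $f_i\in\{\pm e_1,\dots,\pm e_d\}$ maximize $\ip{f_i,\theta_i}$. Then $\E f_i\theta_i^\top=(\rho/d)I$, where $\rho=\E\|\theta_i\|_\infty\ge c$ by \eqref{eq:size}. Also $\E f_if_i^\top=\E\theta_i\theta_i^\top=I/d$. The two matrix inequalities give
\[
\Big\|\frac db\sum_if_i\theta_i^\top-\rho I\Big\|\le\frac\rho8,\qquad\sum_i\theta_i\theta_i^\top\preceq\frac{2b}dI.
\]
Put $v_i^0=2d\,f_i/(\rho b\|x_i\|)$. Then $\sum_iv_i^0x_i^\top=2I+E$ with $\|E\|\le1/4$. The symmetric part of $(2I+E)W$ is at least $2W-\frac12I\succeq W$, so $(v_i^0)$ is feasible. By \eqref{eq:emp}, its cost is at most $Cd^{2-2/\alpha}/b$. The computed solution therefore satisfies
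\[
\textstyle\sum_i\|v_i\|_\alpha^2\le Cd^2/b.
\]

\textbf{Step 4: the error.}
For a unit vector $y$, feasibility gives
\[
\tfrac12\le y^\top Wy\le\sum_i\ip{v_i,y}\ip{x_i,Wy}\le C\sqrt{b/d}\,\Big(\sum_i\ip{v_i,y}^2\Big)^{1/2}.
\]
Hence $\sum_iv_iv_i^\top\succeq c(d/b)I$, and $\|\hat\mu\|^2\le C(b/d)\sum_i\med(v_i)^2$. The construction has used $O(d\log^3(2d))$ samples, so $N\asymp n$ pairs remain. Lemma~\ref{lem:med} with $r=\|v_i\|_\alpha$ and Markov's inequality give $\|\hat\mu\|^2\le Cd/n$.

Finally, on the same event the point $(2v_i^0)$ is feasible with slack $W$. In coordinates where $W=I$, this slack and \eqref{eq:emp} bound the conditioning of \eqref{eq:sdp} by a polynomial in $d$. A feasible factor-two solution can therefore be found in polynomial time. Outside the event, we stop the solver at the same time limit.
\end{proof}

\section{Missing Proofs for Section~\ref{sec:opt}}

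\subsection{Upper Bounds: Proof of Corollary~\ref{cor:opt}}

Write $\mu_t=\nabla\ell(w_t)$. We have $c_1+c_2\|\mu_t\|^2\le B(\eps+\|\mu_t\|)^2$, and always $\nu\le\tau$. In each case, a batch of the stated size gives $\|\hat\mu_t-\mu_t\|\le(\eps+\|\mu_t\|)/16$ with conditional probability at least $3/4$. The inner product $\ip{\mu_t,\hat\mu_t/\|\hat\mu_t\|}$ is at least $\|\mu_t\|-2\|\hat\mu_t-\mu_t\|$, and also at least $-\|\mu_t\|$. Its conditional expectation is therefore at least $\frac38\|\mu_t\|-\frac\eps8$. Summing the smoothness inequality gives
\[
\frac3{8T}\sum_{t<T}\E\|\mu_t\|\le\frac\Delta{\eta T}+\frac{L\eta}2+\frac\eps8\le\frac{3\eps}8.\tag*{\qed}
\]

\subsection{Hiding a Direction in Rotated Noise}

Consider the following game. A subspace $E$ is known. A unit vector $u$ is uniform in $E^\perp$, and $O$ is an independent, uniformly random orthogonal matrix. In each round $t=1,\dots,n$, a player chooses $x_t$ and observes $\ip{u,x_t}$. The player then chooses $a_t\in[-A,A]$ and observes $a_tu+\lambda O\zeta_t$.

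\begin{lemma}\label{lem:game}
Let $d\ge8$ and $\dim E+2n\le d/2$. Let $\Pi$ project onto the span of $E$, the queries and the observed vectors. Then
\[
\E\|\Pi u\|^2\le Cn\big(d^{-1}+A^2\lambda^{-2}d^{-2/\alpha}\big).
\]
\end{lemma}

\begin{proof}
Let $V$ denote the current span. If a query already lies in $V$, we enlarge $V$ by an arbitrary new direction, which can only increase $\|\Pi u\|$. Put $\tilde u=O^\top u$. Let the history consist of the player's information, the vector $\tilde u$, the past $\zeta_t$, and the restriction of $O^\top$ to $V$.

A query reveals $O^\top x_t$, and a response reveals $O(a_t\tilde u+\lambda\zeta_t)$. Each move thus evaluates $O^\top$ or $O$ at one vector determined by the history. By induction, given the history, $O^\top$ is a uniformly random isometry from $V^\perp$ to $(O^\top V)^\perp$. In particular, the direction that a query adds to $O^\top V$ is uniform. We can represent it as the direction added by a standard Gaussian vector $Z_t$ independent of the history, and we include $Z_t$ in the history from then on.

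The final space $O^\top V$ is spanned by the vectors $a_t\tilde u+\lambda\zeta_t$ and by
\[
U=\operatorname{span}(O^\top E,Z_1,\dots,Z_n).
\]
Moreover, $\zeta_t,Z_{t+1},\zeta_{t+1},\dots$ are independent of each other and of the history at the time when $a_t$ is chosen.

Write $\tilde u=\Pi_U\tilde u+\rho w$, with $w$ a unit vector in $U^\perp$ and $0\le\rho\le1$. We have $\E\|\Pi_U\tilde u\|^2\le2n/d$. Given $U$ and the $\zeta_t$, the vector $w$ is uniform in $U^\perp$. Put $z_t=\ip{w,\zeta_t}$, and let $G$ be the Gram matrix of the projections of the $\zeta_t$ onto $(U+\R w)^\perp$. Identity \eqref{eq:sm} with $b=\rho a/\lambda+z$ gives
\[
\|\Pi u\|^2\le\|\Pi_U\tilde u\|^2+2z^\top G^{-1}z+2\lambda^{-2}a^\top G^{-1}a.
\]
By \eqref{eq:sm} with $b=z$, the variable $z^\top G^{-1}z$ is a ratio of independent chi-square variables with $n$ and $d-\dim U-n\ge d/2$ degrees of freedom. Its mean is at most $4n/d$.

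For $t>t'$, changing the sign of $\zeta_t$ changes the sign of $(G^{-1})_{tt'}$, while $a_t$ and $a_{t'}$ have already been chosen. The off-diagonal terms of $a^\top G^{-1}a$ therefore have mean zero. Lemma~\ref{lem:neg} gives $\E\,a^\top G^{-1}a\le A^2\,\E\tr G^{-1}\le CA^2nd^{-2/\alpha}$.
\end{proof}

\subsection{The Hard Function}

We modify the chains of \citet{Carmon} and \citet{Arjevani}, so that progress along a link requires constant correlation with its hidden direction. The dense weak hiding construction of Peng et al., described by \citet{Zhou}, achieves this with a separate block of coordinates for each link. To obtain the right dependence on $d$, we need all links to share one space.

Let $\Gamma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\psi(t)=40(2+\arctan t)$ and $\chi(x)=1-\Gamma(\|x\|^2/R^2-1)$, where $R\ge1$ is a large constant. Given orthonormal $u_1,\dots,u_M$, write $y_i=\ip{u_i,x}$, $y_0=3$ and $\phi_i=\Gamma(y_{i-1}-2)\psi(y_i)$. For $1\le j\le M$, define
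\begin{gather*}
H_j=\sum_{i=1}^j\phi_i,\qquad Q_j=\sum_{i=1}^j\phi_i\Big[1-\Gamma\Big(\sum_{k=i}^j\Gamma(y_k-1)\Big)\Big],\qquad\Phi_j=\tfrac12\|x\|^2-H_j+Q_j,\\
F_j=\tfrac12\|x\|^2-\chi(x/\sqrt M)\,\big[H_j-(1-\chi(\nabla\Phi_j))\,Q_j\big].
\end{gather*}
Let $P_j$ project onto $\{u_1,\dots,u_j\}^\perp$. We say that $x$ \emph{finds} $u_j$ if $y_j\ge2$ and $\|P_jx\|\le2R$. We call $x$ \emph{far} if $\|x\|\ge2R\sqrt M$.

\begin{lemma}\label{lem:chain}
For suitable universal constants $R$ and $A$, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $F_M$ is $A$-smooth, and $F_M(0)-\inf F_M\le AM$.
\item $\nabla F_j(x)=bx+\sum_{i\le j}a_iu_i$, where the coefficients are functions of $(\|x\|,y_1,\dots,y_j)$ and $|a_i|\le A$.
\item If $x$ is far or $y_M<3$, then $\|\nabla F_M(x)\|\ge1$.
\item $\nabla F_M(x)=\nabla F_j(x)$ if $x$ is far, or if $x$ does not find $u_j$ and $y_k<1$ for all $k>j$.
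\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $C$ does not depend on $R$. We have $|H_j|\le CM$ and $|\partial H_j/\partial y_i|\le C$. The second and third derivatives of $H_j$ are banded, so their operator norms are at most $C$.

The $i$th term of $Q_j$ vanishes with all its derivatives unless $y_{i-1}>2$ and $\sum_{k=i}^j\Gamma(y_k-1)<1$. At most one $i$ satisfies both conditions. For this $i$, the inner sum has bounded gradient because $\Gamma'^2\le C\Gamma$, and its higher derivatives are diagonal and bounded. Hence $Q_j$ and its first three derivatives are bounded by $C$. It follows that $\chi(\nabla\Phi_j)Q_j$ and its first two derivatives are bounded by $C$.

(i) The bracket in the definition of $F_j$ has value, gradient and Hessian bounded by $CM$, $C\sqrt M$ and $C$. The same holds after multiplication by $\chi(x/\sqrt M)$.

(ii) Only the gradient of $\chi(\nabla\Phi_j)$ needs comment. We have $(\nabla\chi)(\nabla\Phi_j)=\vartheta\nabla\Phi_j$ for a scalar $\vartheta$ with $|\vartheta|\le C$ and $\|\vartheta\nabla\Phi_j\|\le C$. This gradient therefore equals
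\[
\vartheta x-\vartheta\nabla(H_j-Q_j)-\nabla^2(H_j-Q_j)\,\vartheta\nabla\Phi_j,
\]
which has the required form.

(iii) If $\|x\|\ge R\sqrt M$, then $\|\nabla F_M\|\ge(R-C)\sqrt M\ge1$. Otherwise $F_M=\Phi_M-\chi(\nabla\Phi_M)Q_M$ near $x$. If $\|\nabla\Phi_M\|\ge R$, this gives $\|\nabla F_M\|\ge R-C\ge1$. In the remaining case $F_M=\frac12\|x\|^2-H_M$ near $x$. For the first $i$ with $y_i<3$, we get $\ip{\nabla F_M,u_i}\le y_i-\psi'(y_i)\le-1$.

(iv) At far points all the gradients equal $x$. In the other case, with $j<M$, we have $H_M-H_j=Q_M-Q_j=\phi_{j+1}$ near $x$. So $\Phi_M=\Phi_j$ and
\[
F_j-F_M=\chi(x/\sqrt M)\,\chi(\nabla\Phi_j)\,\phi_{j+1}
\]
near $x$. If $y_j<2$, the last factor vanishes near $x$. If $\|P_jx\|>2R$, the middle factor does, since $P_j\nabla\Phi_j=P_jx$.
\end{proof}

\subsection{The Lower Bound: Proof of Theorem~\ref{thm:lower}}

Set
\[
M=\Big\lfloor\frac{L\Delta}{4A^2\eps^2}\Big\rfloor,\qquad\lambda=\frac\sigma{2\eps\sqrt d},\qquad n=\big\lfloor c\min\{d,\lambda^2d^{2/\alpha}\}\big\rfloor .
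\]
By the assumptions, $M$ and $n$ exceed any prescribed constant, and $M+2n\le d/2$. Draw the orthonormal vectors $u_1,\dots,u_M$ uniformly, together with independent uniform orthogonal matrices $O_1,\dots,O_M$.

For $j\le M$, let $I_j(x)=1$ if $x$ is far. Otherwise let $I_j(x)$ be the least $i\in\{1,\dots,j\}$ such that $x$ does not find $u_i$ and $y_k<1$ for $i<k\le j$. If there is no such $i$, put $I_j(x)=j$. \emph{Oracle $j$} answers a query $x$ with
\[
\nabla F_i(x)+\lambda O_i\zeta,\qquad i=I_j(x).
\]
It depends only on $u_1,\dots,u_j$ and $O_1,\dots,O_j$. By Lemma~\ref{lem:chain}(iv), oracle $M$ is a gradient oracle for $F_M$ with mixing matrix $\lambda O_{I_M(x)}$. We count the output of the algorithm as its last query, and suppose that there are at most $n(M-1)/2$ queries.

\textbf{A simulated run.}
Keep a counter $j$, initially $1$. If a query finds $u_j$ and $j<M$, increase the counter by one. Then answer with the oracle indexed by the counter.

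A query chosen while the counter equals $j$ is conditionally independent of $u_{j+1},\dots,u_M$ given $u_1,\dots,u_j$. If it is not far, then for each $k>j$,
\[
\Prob(y_k\ge1)\le\exp\big(-(d-M)/(8R^2M)\big).
\]
There are at most $Md$ queries, and $d\ge CM\log(2d)$. So with probability at least $0.9$, none of these events occurs. In that case $I_M(x)=I_j(x)$ for every query $x$, where $j$ is the updated counter. The simulated run then agrees with the run against oracle $M$.

\textbf{The counter moves slowly.}
Condition on the past at the moment when the counter becomes $j$, and on all $u_i,O_i$ with $i<j$. The pair $(u_j,O_j)$ has the law in Lemma~\ref{lem:game}, with $E=\operatorname{span}(u_1,\dots,u_{j-1})$. By Lemma~\ref{lem:chain}(ii), a player of that game can reproduce the answers of oracle $j$. A query that finds $u_j$ forces
\[
\|\Pi u_j\|^2\ge\frac{y_j^2}{y_j^2+\|P_jx\|^2}\ge\frac1{1+R^2}.
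\]
If the constant in the definition of $n$ is small, Lemma~\ref{lem:game} and Markov's inequality show that this happens within $n$ queries with probability at most $0.1$. Call such a phase short. With probability at least $0.8$, fewer than $(M-1)/2$ of the phases $1,\dots,M-1$ are short. The counter then does not reach $M$.

Altogether, with probability at least $0.7$, the output of the true run is far or has $y_M<1$. By Lemma~\ref{lem:chain}(iii), $\E\|\nabla F_M(\hat x)\|\ge0.7$. The same bound holds for some fixed choice of the $u_i$ and $O_i$.

\textbf{Rescaling.}
Let $r=2A\eps/L$ and $\ell(w)=2\eps rF_M(w/r)$, and multiply the oracle's answers by $2\eps$. Then $\ell$ is $L$-smooth, and $\ell(0)-\inf\ell\le4A^2\eps^2M/L\le\Delta$. Every mixing matrix is $\sigma/\sqrt d$ times an orthogonal matrix, so Assumption~\ref{ass:stable} holds. Finally, $\E\|\nabla\ell(\hat w)\|\ge1.4\,\eps$. \qed

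\end{document}
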